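\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\title{Zeroth-order parallel sampling from rough targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-free samplers are often used because the log-density is discontinuous, rounded, or replaced by a Monte Carlo estimate. The known polynomial speed-ups from evaluating it at $m$ points in parallel exclude all three situations, since they need exact values of a smooth function. We remove this restriction. Suppose that every evaluation lies within a constant of an unknown smooth potential on $\R^d$ satisfying a log-Sobolev inequality, with condition number $\kappa$. The perturbation is otherwise arbitrary. We sample from the perturbed target itself, to total variation error $\epsilon$, in $\widetilde O\{\kappa(d/m+d^{1/2}m^{-1/4})\}$ rounds of $m\le d$ evaluations, with polylogarithmic dependence on $1/\epsilon$. Up to logarithms, the speed-up is linear, and hence optimal, for $m\le d^{2/3}$, and it is at least $m^{3/4}$ for all $m\le d$. The method samples random slices by importance weighting a controlled Brownian motion, whose weights are stable under bounded perturbations of the potential.
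\end{abstract}

\noindent\textbf{Keywords:} Markov chain Monte Carlo; Parallel computing; Non-differentiable targets; Pseudo-marginal methods; Random slices; Log-Sobolev inequality.

\section{Introduction}\label{sec:1}

Running independent Markov chains on $m$ processors does not shorten their burn-in. To shorten it, the processors must cooperate within one chain. This is particularly desirable in the zeroth-order setting, where the potential $U$ of the target $\pi\propto e^{-U}$ can be evaluated but not differentiated, and where even well-conditioned targets on $\R^d$ require order $d$ evaluations. \citet{PZ26} showed that a speed-up of order $m^{1/2}$ is possible. Their sampler restricts the target to a random $m$-dimensional slice, computes the gradient on the slice by finite differences, and runs a first-order method there.

That work is motivated in part by black-box and non-differentiable targets. Its guarantee, however, assumes a smooth potential and treats finite differences as exact derivatives. Suppose instead that a program returns a smooth potential rounded to three decimal places. The target has barely changed, and random-walk Metropolis (RWM) works as well as before. Yet all directional derivatives now vanish almost everywhere. Similar difficulties arise when the likelihood involves an adaptive numerical solver or a Monte Carlo estimate. Tolerating such \emph{rough} evaluations is a main reason to choose a zeroth-order method.

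This raises a basic question. Does parallel computing help zeroth-order sampling only when an accurate gradient can be reconstructed, or does it also help when there is no gradient to reconstruct? We prove that it helps in the second case too, with a larger speed-up than that of \citet{PZ26}.

\subsection{Contributions of the paper}

Section~\ref{sec:2} introduces the rough oracle model and records the lower bound of order $d/m$ rounds. Section~\ref{sec:3} explains informally why direct finite differences are not enough. Section~\ref{sec:4} constructs the sampler and states the main result, Theorem~\ref{thm:main}. If the evaluations are within $\delta$ of a smooth potential, then
\[
e^{6\delta}\,\kappa\left(\frac dm+\frac{d^{1/2}}{m^{1/4}}\right)
\]
rounds suffice, up to polylogarithmic factors. The size $\delta$ of the perturbation need not decrease with $d$ or with the required error. The target need not be continuous or log-concave, and bounded pseudo-marginal noise is allowed.

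For fixed $\kappa$ and $\delta$, this determines the number of rounds up to logarithms when $m\le d^{2/3}$. We do not determine it for larger $m$; see Section~\ref{sec:5}. Proofs are in Appendices~\ref{app:a} and~\ref{app:b}.

\subsection{Previous work on parallel sampling and rough targets}

Pre-fetching \citep{B06} applies to any target, but its gain is logarithmic in $m$. Multi-proposal methods face a similar limit on log-concave targets \citep{PZ25}. \citet{GZ25} obtain a linear speed-up of RWM for $m$ up to order $d^{1/2}$, assuming a smooth potential with a Lipschitz Hessian. \citet{PZ26} obtain $\widetilde O(\kappa^{5/2}d/m^{1/2})$ rounds for smooth, strongly log-concave targets.

With exact values of a smooth potential, any first-order method can be simulated at a cost of order $d/m$ rounds per gradient. Recent methods use $\widetilde O(\kappa d^{1/5})$ gradients at high accuracy \citep{CCLZ26}, and $d^{o(1)}$ gradients at constant accuracy and condition number \citep{O26}. In that setting, and for large $m$, they give better bounds than ours. These reductions do not apply to rough oracles.

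Sequential sampling from bounded perturbations of log-concave densities goes back to \citet{AK91}. \citet{PS20} study the deterioration of gradient-based chains on rough landscapes. Random evaluations are treated by \citet{AR09}, \citet{R22} and \citet{CCDR26}. We know of no earlier polynomial parallel speed-up under arbitrary bounded perturbations.

Several ingredients below are borrowed. The outer chain combines the random slices of \citet{PZ26} with the Gaussian augmentation of \citet{LST21}, and its analysis rests on \citet{ALZ24} and \citet{CCSW22}. The control formulation is due to \citet{F85} and \citet{BD98}; see also \citet{L13}. Recovering the first Gaussian chaos from a signed mixture of noise operators follows \citet{P80}. Sampling from unbiased estimates of log-weights follows \citet{BK85} and the rejection sampler in \citet{CCDR26}. Turning estimation error into Gaussian noise is also a theme of \citet{O26}. The new steps are the description of the Hessian on a random slice (Lemma~\ref{lem:slice}), the weight bound under roughness (Proposition~\ref{prop:weight}), and their implementation with a nearly linear number of function values.

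\section{Zeroth-order parallel sampling with rough oracles}\label{sec:2}

\subsection{The abstract framework}

A call to the oracle at $x\in\R^d$ returns a number $\widehat U(x)$. It may be random, with a law depending measurably on $x$, in which case each call uses fresh randomness. A \emph{parallel round} consists of at most $m$ calls, at points chosen before the round starts. We count rounds and ignore other computation. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|X\|_p=(\E|X|^p)^{1/p}$.

\begin{assumption}\label{as:1}
There is a twice continuously differentiable $U_0$, with $\|\nabla^2U_0\|\le L$, such that for every $x$
\[
|\widehat U(x)-U_0(x)|\le\delta\quad\text{almost surely}.
\]
The target is $\pi\propto e^{-U}$, where $e^{-U(x)}=\E\, e^{-\widehat U(x)}$.
\end{assumption}

\begin{assumption}\label{as:2}
The law $\pi_0\propto e^{-U_0}$ satisfies the log-Sobolev inequality with constant $\lambda>0$, that is, $2\lambda\,\kl(\nu\mid\pi_0)\le\int|\nabla\log(d\nu/d\pi_0)|^2d\nu$ for all $\nu$. We set $\kappa=\max(1,L/\lambda)$.
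\end{assumption}

\begin{assumption}\label{as:3}
The starting point has law $\mu\le e^{\beta d}\pi$, for some $\beta\ge1$.
\end{assumption}

The algorithm knows $L,\lambda,\delta$ and $\beta$, but has no access to $U_0$. For a deterministic oracle, Assumption~\ref{as:1} says that $U$ is $U_0$ plus any measurable function bounded by $\delta$. For a random oracle it covers unbiased density estimates with bounded log-error, whose law may vary arbitrarily with $x$.

Assumption~\ref{as:3} allows a cold start. Suppose that $U_0$ is $\lambda$-strongly convex with minimizer $x_*$, and that $L|x_0-x_*|^2\le d$. Then Assumption~\ref{as:2} holds, and $\mu=N_d\{x_0,\I_d/(2L)\}$ satisfies Assumption~\ref{as:3} with $\beta=1+2\delta+\frac12\log(2\kappa)$.

\subsection{The benchmark of linear speed-up}

A standard hidden-mean argument shows that order $d/m$ rounds are necessary, even without roughness.

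\begin{proposition}\label{prop:lower}
The potentials $U_\theta(x)=|x|^2/2-\ip{\theta}{x}$, $|\theta|\le2d^{1/2}$, satisfy Assumptions~\ref{as:1}--\ref{as:3} with $\kappa=1$, $\delta=0$, $\mu=N_d(0,\I_d/2)$ and $\beta=5$. For large $d$, any algorithm that samples from each of these targets with total variation error at most $1/2$ needs at least $d/(7m)$ rounds.
\end{proposition}

\section{Naive finite-difference approaches}\label{sec:3}

This section is informal and is not used in the proofs. Take $L$ and $\delta$ of order one. A central difference of half-width $r$, along a random unit direction, has an error of order $1/r$ from the roughness. By concentration of measure, its error from the smooth part is of order $r/d^{1/2}$. The best choice, $r=d^{1/4}$, leaves an error of order $d^{-1/4}$. A Metropolis--Hastings proposal built from $k$ such differences then has a log-acceptance ratio with variance of order $k/d^{1/2}$. Gaussian approximations of a $k$-dimensional slice also break down at $k=d^{1/2}$.

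Two changes take us past this threshold. First, we use a non-Gaussian proposal that follows gradients of smoothed versions of the potential, and spends little time at the fine scales where roughness matters. Second, we never insert an estimated gradient into the proposal. We sample from a Gaussian law centered at the unknown smoothed gradient, so that estimation error is absorbed by noise that the proposal needs anyway.

\section{A random slice approach}\label{sec:4}

\subsection{The general methodology}\label{sec:4:1}

Rescale space so that $L=1$, and fix $\epsilon\in(0,1/2]$ and $m\le d$. Let $A$ and $C_0$ be sufficiently large absolute integers, chosen in this order, and set
\[
\ell=\big\lceil C_0\{\beta+\delta+\log(\kappa d/\epsilon)\}\big\rceil,\qquad \eta=\ell^{-A}.
\]
If $d<\ell^2\eta^{-4}$, append independent standard normal coordinates to $\pi,\pi_0$ and $\mu$ until equality holds, keeping $\ell$ fixed. This preserves the assumptions and $\kappa$. Define
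\[
k=\min\big\{\max(m,\eta^{-4}),\lfloor d/\ell^2\rfloor\big\},\qquad
h=\eta\min(1,d^{1/2}k^{-3/4}),\qquad \vartheta=\eta k^{-1/4}.
\]
Here $k$ is the dimension of the slices and $h$ is a step size. We will often use
\begin{equation}\label{eq:par}
h\le\eta,\qquad h(k/d)^{1/2}\le\vartheta,\qquad k^{-1/2}\le\vartheta\le\eta^2,\qquad \eta k^{1/4}\ge1,\qquad \delta+\log(2d)\le\ell .
\end{equation}

We write $a\lesssim b$ if $a\le\ell^Cb$ for an absolute constant $C$ that does not depend on $A$ or $C_0$. A quantity that is $\lesssim\eta$ can therefore be made smaller than any prescribed power of $1/\ell$. A quantity is \emph{negligible} if it is at most $(d\ell e^\delta)^Ce^{-\ell/2}$. We write $\gamma=N_k(0,\I_k)$.

The ideal transition kernel $P$ is as follows. From the state $x$, draw a $d\times k$ matrix $G$ with independent $N(0,1/d)$ entries, and draw $y\sim\gamma$. Then move to $x+h^{1/2}Gs$, where $s\in\R^k$ has density proportional to
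\begin{equation}\label{eq:slice}
\exp\big\{-U(x+h^{1/2}Gs)-|s-y|^2/2\big\}.
\end{equation}
This is the Gibbs update of $x$ given $G$ and $x+h^{1/2}Gy$, so $P$ is $\pi$-invariant.

\begin{proposition}\label{prop:outer}
Under Assumptions~\ref{as:1}--\ref{as:2}, every law $\nu$ with bounded density relative to $\pi$ satisfies
\[
\kl(\nu P\mid\pi)\le\Big(1-\frac{kh}{90e^{2\delta}\kappa d}\Big)\kl(\nu\mid\pi).
\]
\end{proposition}

It remains to sample from \eqref{eq:slice} with about $k$ calls, arranged in a few batches.

\subsection{A Gaussian reference on the slice}

Write $\widehat F(s)=\widehat U(x+h^{1/2}Gs)$ and $F_0(s)=U_0(x+h^{1/2}Gs)$. Given $\hat g\in\R^k$ and $|a|\le2\eta$, let
\[
\sigma_a=(1+a)^{-1/2},\qquad b_a=\sigma_a(y-\hat g),\qquad s_a(z)=\sigma_a(b_a+z),
\]
\[
\hat f_a(z)=\widehat F\{s_a(z)\}-\ip{\hat g}{s_a(z)}-a|s_a(z)|^2/2 .
\]
Define $f^0_a$ in the same way from $F_0$. One evaluation of $\hat f_a$ costs one call, and $|\hat f_a-f^0_a|\le\delta$. By completing the square, \eqref{eq:slice} is the image under $s_a$ of
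\begin{equation}\label{eq:tilt}
\pi_*(dz)\propto \E\big[e^{-\hat f_a(z)}\big]\,\gamma(dz).
\end{equation}
This holds for all $\hat g$ and $a$. The next algorithm chooses them so that the tilt is small.

\begin{algo}[Pilot]\label{alg:pilot}\leavevmode
\begin{enumerate}
\item For $i=1,\dots,k$, set $\hat g_i=\{\widehat F(k^{1/2}e_i)-\widehat F(-k^{1/2}e_i)\}/(2k^{1/2})$, where $e_i$ is the $i$th coordinate vector.
\item Draw $Z\sim\gamma$. For each of $k+1$ equally spaced values of $a$ from $-2\eta$ to $2\eta$, compute
\[
T_a=\hat f_a\{Z+k^{-1/2}(b_a+Z/2)\}-\hat f_a(Z).
\]
Select a value of $a$ that minimizes $|T_a|$.
\end{enumerate}
\end{algo}

From now on we omit the subscript for the selected value of $a$.

\begin{proposition}\label{prop:pilot}
Let $|\nabla U_0(x)|^2\le8\ell d$. Except with negligible probability over $G$, $y$ and Algorithm~\ref{alg:pilot}, the following hold, where $Z\sim\gamma$ is a fresh variable.
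\begin{enumerate}
\item[(P1)] $\|\nabla^2f^0\|\le7\eta$ everywhere, and $|b|\lesssim k^{1/2}$.
\item[(P2)] $\|\nabla f^0(Z)\|_{8\ell}\lesssim\eta k^{1/4}$.
\item[(P3)] $|\E\ip{b+Z/2}{\nabla f^0(Z)}|\lesssim k^{1/2}$.
\item[(P4)] There is a set $\mathcal B$ of Lebesgue measure at most $e^{-k\ell^2/3}$ such that, whenever $z\notin\mathcal B$ and $\big||b+z|-\E|b+Z|\big|\le k^{1/4}$,
\[
|\nabla^2f^0(z)v|\lesssim\vartheta|v|+\eta k^{-1/2}|\ip{b+z}{v}|\qquad\text{for all }v\in\R^k.
\]
\end{enumerate}
\end{proposition}

Property (P4) is the gain from using a random slice. Apart from one radial direction, the Hessian is of order $k^{-1/4}$. Property (P3) ensures that the proposal below hardly moves in the exceptional direction.

\subsection{A controlled proposal and its weight}

Fix an outcome satisfying (P1)--(P4). Let $f(z)=\E\hat f(z)$, and let $S_tf(z)=\E f(z+t^{1/2}Z)$ be its Gaussian smoothing. Set
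\[
\omega=k^{-1/4},\qquad \alpha=(1-\omega^2)^{1/2},\qquad t_*=1-1/k .
\]
For a standard Brownian motion $B$ in $\R^k$, define
\[
u_t=-\nabla S_{1-t}f(B_t)\,\mathbf 1\{t\le t_*\},\qquad \bar u=\int_0^1u_t\,dt,\qquad J=\int_0^1|u_t|^2dt .
\]
The proposal is
\begin{equation}\label{eq:proposal}
Y=\alpha B_1+D,\qquad D\mid B\sim N_k(\bar u,\omega^2\I_k).
\end{equation}
Its weight is $w=\exp\{R-\hat f(Y)\}$, where
\begin{equation}\label{eq:R}
R=\alpha S_{1/k}f(B_{t_*})-\ip{\bar u}{D}+\Big(1-\frac{\omega^2}2\Big)|\bar u|^2-\frac{\alpha^2}2J .
\end{equation}

\begin{proposition}\label{prop:weight}
For every bounded measurable $\varphi$, $\E[w\varphi(Y)]/\E w=\int\varphi\,d\pi_*$. Moreover,
\[
\E\big[(w/\E w)^{\ell+1}\big]\le2e^{4\delta(\ell+1)} .
\]
\end{proposition}

The rough part $\phi=f-f^0$ contributes as much as $\delta(1-t)^{-1/2}$ to the control. Its main contribution to the log-weight is nevertheless a stochastic integral equal to a difference of two averages of $\phi$, which is at most $2\delta$.

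\subsection{Implementation from function values}

Neither $\bar u$ nor $R$ can be computed. The following subroutine needs only nearly unbiased estimates of a log-weight. Let $\Theta$ be a random element, and let $\widehat\Psi$ be a random estimate of a function $\Psi(\Theta)$.

\begin{algo}[Selection, with parameter $K\ge1$]\label{alg:select}\leavevmode
\begin{enumerate}
\item Draw $1+\lceil18K\ell\rceil$ independent candidates $\Theta$.
\item For each candidate, draw conditionally independent estimates $\widehat\Psi_0,\dots,\widehat\Psi_\ell$ and set
\[
\hat w=e^{\widehat\Psi_0}\sum_{j=0}^\ell\frac1{j!}\prod_{i=1}^j\operatorname{clip}(\widehat\Psi_i-\widehat\Psi_0)>0,
\]
where $\operatorname{clip}$ is the projection onto $[-1/2,1/2]$.
\item Start from the first candidate and propose the others in turn. Accept a move from weight $\hat w$ to weight $\hat w'$ with probability $\min(1,\hat w'/\hat w)$. Return the final candidate.
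\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:select}
Suppose that
\[
\E\big[(e^\Psi/\E e^\Psi)^{\ell+1}\big]\le2K^{\ell+1},\qquad
\big\|\E[\widehat\Psi\mid\Theta]-\Psi\big\|_1\le e^{-\ell},\qquad
\|\widehat\Psi-\Psi\|_{\ell+1}\le1/12 .
\]
Then the output of Algorithm~\ref{alg:select} is within total variation distance $CK\ell e^{-\ell/2}$ of the law of $\Theta$ tilted by $e^\Psi$, for an absolute constant $C$.
\end{lemma}

The estimates come from long finite differences of high order. Let $n=2\ell$ and, for integers $1\le|j|\le n$, let
\[
\tau_j=\frac j{2n},\qquad c_j=2n\,\frac{(-1)^{j+1}}{j}\binom{2n}{n+j}\Big/\binom{2n}{n}.
\]
This is the classical central difference rule: $\sum_jc_jp(\tau_j)=p'(0)$ for every polynomial $p$ of degree at most $2n$. Also, $\sum_j|c_j|\le4n^2$. For $t\le t_*$ and $\xi\in\R^k$, put $\rho=(1-t)^{1/2}$, draw $\zeta\sim\gamma$, and define
\[
M_t(\xi)=-\frac1\rho\sum_jc_j\,\hat f\Big(B_t+\rho\big\{\tau_j\xi+(1-\tau_j^2)^{1/2}\zeta\big\}\Big).
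\]

\begin{lemma}\label{lem:measure}
If $\xi\sim\gamma$ is independent of $B$, then
\[
\|M_t(\xi)\|_{8\ell}\lesssim\eta k^{1/4}/\rho,\qquad
\big\|\E[M_t(\xi)\mid B,\xi]-\ip{\xi}{u_t}\big\|_2\lesssim16^{-\ell}\eta k^{1/4}/\rho .
\]
\end{lemma}

Let $t$ be random, with density $\nu(t)=\{(1-t)\log k\}^{-1}$ on $[0,t_*]$, and set
\[
\Lambda(\xi)=M_t(\xi)/\nu(t),\qquad Q(\xi)=M_t(\xi)M'_t(\xi)/\nu(t).
\]
Here $M'_t$ uses a new $\zeta$ and new calls. Each copy of $\Lambda$ or $Q$ uses a new $t$. Given $(B,D)$, let $\widehat R$ be the average of $k$ independent copies of
\begin{equation}\label{eq:Rhat}
\alpha\hat f(B_{t_*}+k^{-1/2}\xi)-\Lambda(\xi)\ip{\xi}{D}+\Big(1-\frac{\omega^2}2\Big)\Lambda(\xi)\Lambda'(\xi)-\frac{\alpha^2}2Q(\xi),\qquad\xi\sim\gamma,
\end{equation}
where $\Lambda'$ is a second copy of $\Lambda$.

\begin{algo}[One random slice update from $x$]\label{alg:main}\leavevmode
\begin{enumerate}
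\item Draw $G$ and $y$, and run Algorithm~\ref{alg:pilot}.
\item Run Algorithm~\ref{alg:select} with $K=e^{4\delta}$, candidates $\Theta=(B,D,\hat f(Y))$ and estimates $\widehat\Psi=\widehat R-\hat f(Y)$. Generate each candidate as follows.
\begin{enumerate}
\item Independently draw $B$, a uniformly random orthonormal basis $o_1,\dots,o_k$, and variables $\chi_1,\dots,\chi_k$ having the law of $|Z|$, $Z\sim\gamma$.
\item For each $i$, obtain $N_i$ from Algorithm~\ref{alg:select} with $K=1$, candidates $N\sim N(0,1)$ and estimates $N\Lambda(\chi_io_i)/(\omega\chi_i)$.
\item Set $D=\omega\sum_iN_io_i$ and $Y=\alpha B_1+D$, and evaluate $\hat f(Y)$ once.
\end{enumerate}
\item With $Y$ from the selected candidate, return $x+h^{1/2}Gs_a(Y)$.
\end{enumerate}
\end{algo}

Each Brownian motion is needed only at finitely many times. The calls form four nonadaptive batches: two for the pilot, one for all instances of step 2(b), and one for the weights. Their total number is $\lesssim e^{4\delta}k$.

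\begin{proposition}\label{prop:step}
If $|\nabla U_0(x)|^2\le8\ell d$, the total variation distance between the output of Algorithm~\ref{alg:main} and $P(x,\cdot)$ is negligible.
\end{proposition}

\subsection{A bound on the complexity of Algorithm~\ref{alg:main}}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, with $1\le m\le d$ and $0<\epsilon\le1/2$. Starting from $\mu$, perform $T=\lceil90e^{2\delta}\kappa d\ell/(kh)\rceil$ iterations of Algorithm~\ref{alg:main}. The output is within total variation distance $\epsilon$ of $\pi$. On every execution, the number of parallel rounds is at most
\[
C\,e^{6\delta}\,\kappa\left(\frac dm+\frac{d^{1/2}}{m^{1/4}}\right)\big\{\beta+\delta+\log(\kappa d/\epsilon)\big\}^{C},
\]
where $C$ is an absolute constant.
\end{theorem}

Fix $\kappa$, $\delta$ and $\beta\ge5$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}, the round complexity of sampling from rough targets is $\widetilde\Theta(d/m)$ for all $m\le d^{2/3}$. With $m=d$ processors, $\widetilde O(d^{1/4})$ rounds suffice. Up to logarithms, the bound improves on that of \citet{PZ26} in both $m$ and $\kappa$, and the range of linear speed-up exceeds that of \citet{GZ25}, although neither differentiability nor convexity of $U$ is assumed.

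\section{Discussion}\label{sec:5}

The exponent $2/3$ has a simple origin. On a $k$-dimensional slice the relevant curvature is of order $(k/d)^{1/2}$. Both the error of the proposal and the error in estimating its weight are then of order $(k/d)k^{1/2}$. We have not proved that this exponent is optimal. For $d^{2/3}<m\le d$, the only lower bounds we know are $d/m$ and the logarithmic bound of \citet{D26}. Whether roughness can force a polynomial number of rounds at $m=d$ remains open.

Theorem~\ref{thm:main} is a complexity result. Its logarithmic factors are large, and we make no claim about practical performance. The implemented kernel approximates $P$ to high accuracy but is not exactly $\pi$-invariant. Unbounded perturbations, such as hard constraints, are not covered.

\appendix

\section{Proofs}\label{app:a}

The standard facts (F1)--(F4) and Lemma~\ref{lem:slice} are stated in Appendix~\ref{app:b}. The letter $C$ denotes absolute constants.

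\subsection{Proof of Proposition \ref{prop:lower}}
\begin{proof}
The density of $\mu$ relative to the target is at most $2^{d/2}e^{|\theta|^2}\le e^{5d}$. Consider an algorithm making at most $N<d$ calls, and run it with $\theta\sim N_d(0,\I_d)$. A call at $x$ reveals only $\ip{x}{\theta}$. By Gram--Schmidt, we may assume that the algorithm observes $\theta$ along $N$ adaptively chosen orthonormal directions. These observations are independent standard normals. Given them, the projection of $\theta$ on the orthogonal complement is still standard normal. Hence the output $X$ satisfies
\[
\E\big[\ip{X}{\theta}^2/|X|^2\big]\le N+1,
\]
with $0/0=0$. For an exact sample $X\sim N_d(\theta,\I_d)$, the ratio $\ip X\theta^2/(d|X|^2)$ tends to $1/2$ in probability. Also $\Pr(|\theta|\le2d^{1/2})\to1$. The accuracy requirement therefore gives $N+1\ge(d/3)\{1/2-o(1)\}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:outer}}
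\begin{proof}
For bounded $\varphi\ge0$ and a $\sigma$-field $\mathcal G$, let
\begin{equation}\label{eq:ent}
\Ent(\varphi\mid\mathcal G)=\inf_c\E\big[\varphi(X)\log\{\varphi(X)/c\}-\varphi(X)+c\big].
\end{equation}
The infimum is over nonnegative $\mathcal G$-measurable $c$, and is attained at $c=\E[\varphi(X)\mid\mathcal G]$. The integrand is nonnegative, and \eqref{eq:ent} decreases as $\mathcal G$ grows. Write $\Ent(\varphi)$ when $\mathcal G$ is trivial.

First let $X\sim\pi_0$. Let $\widetilde X=X+h^{1/2}Gy$, let $X'$ be $X$ plus an independent $N_d(0,\I_d/2)$ variable, and let $X^\perp$ be the projection of $X$ orthogonal to the span of $G$. By (F2) and the chain rule,
\[
\Ent(\varphi)\le(1+2/\lambda)\Ent(\varphi\mid X')\le3\kappa\,\Ent(\varphi\mid X').
\]
Given $X'$, the potential of $X$ has Hessian between $\I_d$ and $3\I_d$. Thus (F3) gives
\[
\Ent(\varphi\mid X')\le(3d/k)\,\Ent(\varphi\mid X',G,X^\perp).
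\]

The event $G^\top G\succeq\I_k/4$ has probability at least $1/2$ and is independent of the span of $G$. On this event, and in the coordinates given by the columns of $h^{1/2}G$, the law of $X$ given $(X',G,X^\perp)$ is $(h/4)$-strongly log-concave. In these coordinates $\widetilde X$ is an observation of $X$ with standard normal noise. By (F2),
\[
\Ent(\varphi\mid X',G,X^\perp)\le2(1+4/h)\,\Ent(\varphi\mid X',G,\widetilde X)\le(10/h)\,\Ent(\varphi\mid G,\widetilde X).
\]
Together, these bounds give $\Ent(\varphi)\le\{90\kappa d/(kh)\}\Ent(\varphi\mid G,\widetilde X)$.

Now let $X\sim\pi$. This multiplies the joint law by a function whose supremum is at most $e^{2\delta}$ times its infimum. By \eqref{eq:ent}, the last inequality persists with an extra factor $e^{2\delta}$, as in \citet{HS87}. For $\varphi=d\nu/d\pi$, data processing and the chain rule give $\kl(\nu P\mid\pi)\le\Ent(\varphi)-\Ent(\varphi\mid G,\widetilde X)$, which proves the claim.
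\end{proof}

\subsection{Proof of Proposition \ref{prop:pilot}}
\begin{proof}
We use $g$, $H$, $a_*$ and $\mathcal B_0$ from Lemma~\ref{lem:slice}. The entries of $g$ are independent centered normals with variance $h|\nabla U_0(x)|^2/d\le8\ell$. Except with negligible probability, the conclusions of that lemma hold, $|g|+|y|\lesssim k^{1/2}$, and
\[
|\hat g_i-g_i|\lesssim\vartheta+\delta k^{-1/2}\lesssim\vartheta\qquad(i=1,\dots,k).
\]
Fix such $G,y,\hat g$. With $s=s_a(z)$,
\begin{equation}\label{eq:derivs}
\nabla f_a^0(z)=\sigma_a\{g-\hat g+\nabla H(s)-as\},\qquad
\nabla^2f_a^0(z)=\sigma_a^2\{\nabla^2H(s)-a\I_k\}.
\end{equation}
Since $\|\nabla^2H\|\le4h$, (P1) holds for every $|a|\le2\eta$.

Let $\mathcal S_a$ be the shell $\big||b_a+z|-\E|b_a+Z|\big|\le k^{1/4}$. Let $\mathcal B_a=s_a^{-1}(\mathcal B_0)$, a set of measure at most $e^{-k\ell^2/3}$. Put
\[
r_a=\sigma_a\E|b_a+Z|,\qquad \Delta_a=a_*(r_a)-a .
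\]
On $\mathcal S_a$ we have $k^{1/2}/2\le|s|\lesssim k^{1/2}$. Hence $|s|\le d$ and $|a_*(|s|)-a_*(r_a)|\lesssim hk^{-1/4}\le\vartheta$. For $z\in\mathcal S_a\setminus\mathcal B_a$, Lemma~\ref{lem:slice} and \eqref{eq:derivs} now give
\begin{align}
|\nabla f_a^0(z)-\sigma_a^2\Delta_a(b_a+z)|&\lesssim\vartheta k^{1/2},\label{eq:g}\\
|\nabla^2f_a^0(z)v|&\lesssim(\vartheta+|\Delta_a|)|v|\qquad\text{for }v\perp b_a+z.\label{eq:h}
\end{align}
The complement of $\mathcal S_a\setminus\mathcal B_a$ has negligible $\gamma$-measure.

Define $q_a(z)=\ip{b_a+z/2}{\nabla f_a^0(z)}$ and $\Gamma_a=\ip{b_a+Z/2}{b_a+Z}$, with $Z$ as in Algorithm~\ref{alg:pilot}. Except with negligible probability, $|Z|\le2k^{1/2}$ and every grid point satisfies
\begin{equation}\label{eq:test}
\begin{gathered}
|q_a(Z)-\E q_a(Z)|\lesssim k^{1/2},\qquad |T_a-k^{-1/2}q_a(Z)|\lesssim1,\\
|q_a(Z)-\sigma_a^2\Delta_a\Gamma_a|\lesssim\vartheta k,\qquad \Gamma_a\ge k/4 .
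\end{gathered}
\end{equation}
The first bound follows from (F1), because $|\nabla q_a(z)|\lesssim k^{1/2}+|z|$. The second follows from Taylor's formula and $\delta\lesssim1$. The third follows from \eqref{eq:g}. For the fourth, $\Gamma_a\ge|Z|^2/2-(9/16)\ip{e}{Z}^2$, where $e$ is a unit vector parallel to $b_a$.

Since $|a_*|\le\eta$ and $\vartheta\le\eta^2$, \eqref{eq:test} shows that $q_a(Z)$ is positive at $a=-2\eta$ and negative at $a=2\eta$. By \eqref{eq:derivs}, its Lipschitz constant in $a$ is $\lesssim k$. So some grid point has $|q_a(Z)|\lesssim1$, and the selected point has $|T_a|\lesssim1$. For that point, \eqref{eq:test} yields (P3) and $|\Delta_a|\lesssim\vartheta+k^{-1/2}\lesssim\vartheta$.

By \eqref{eq:g}, the median of $|\nabla f^0|$ under $\gamma$ is then $\lesssim\eta k^{1/4}$. This function is $7\eta$-Lipschitz, so (F1) gives (P2). For (P4), split $v$ into its components orthogonal and parallel to $b+z$. Apply \eqref{eq:h} to the first and (P1) to the second.
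\end{proof}

\subsection{Proof of Proposition \ref{prop:weight}}
\begin{proof}
\emph{Step 1: the weight is exact.}
Let $W$ be a Brownian motion independent of $B$, and let $(\mathcal F_t)$ be their joint filtration. Then $\widetilde B=\alpha B+\omega W$ is a Brownian motion. Put $Y_t=\widetilde B_t+\int_0^tu_s\,ds$. We realize \eqref{eq:proposal} as $Y=Y_1$ and $D=\bar u+\omega W_1$.

Write $f=f^0+\phi$ and, correspondingly, $u=u^0+u^\phi$. Since $|\phi|\le\delta$,
\begin{equation}\label{eq:uphi}
|u_t^\phi|\le\delta(1-t)^{-1/2}\,\mathbf 1\{t\le t_*\}.
\end{equation}
Also $u_t^0$ is $7\eta$-Lipschitz in $B_t$. Novikov's condition therefore holds. By Girsanov's theorem, $Y_1$ has law $\gamma$ under the measure with density
\[
\mathcal E=\exp\Big(-\int_0^1\ip{u_t}{d\widetilde B_t}-J/2\Big).
\]
It\^o's formula gives
\begin{equation}\label{eq:ito}
-\int_0^1\ip{u_t}{dB_t}=S_{1/k}f(B_{t_*})-S_1f(0).
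\end{equation}
Given $(B,W_1)$, the integral $\int_0^1\ip{u_t}{dW_t}$ is normal with mean $\ip{\bar u}{W_1}$ and variance $J-|\bar u|^2$. Substituting $\omega W_1=D-\bar u$, we obtain
\[
\E[\mathcal E\mid B,D]=\exp\{R-\alpha S_1f(0)\}.
\]
This proves the first claim. Since $|\hat f-f^0|\le\delta$, it also gives
\begin{equation}\label{eq:w0}
\frac{w}{\E w}\le e^{2\delta}\,\E[w_0\mid B,D],\qquad w_0=\frac{\mathcal E\,e^{-f^0(Y_1)}}{\int e^{-f^0}d\gamma}.
\end{equation}

\emph{Step 2: the smooth control barely changes the terminal gradient.}
Let $Y^0$ and $\bar u^0$ be defined from $u^0$ in place of $u$. We claim that
\begin{equation}\label{eq:key}
\|\nabla f^0(Y^0_1)-\nabla f^0(B_1)\|_2\lesssim\eta .
\end{equation}
The norm of this difference is $C\eta$-Lipschitz in $(B,W)$ for the Cameron--Martin norm. By (F1), it suffices to bound its median.

Let $V=Y_1^0-B_1=(\alpha-1)B_1+\bar u^0+\omega W_1$, and note that $|\alpha-1|\le k^{-1/2}$. For $t\le t_*$ we have $u^0_t=-\E[\nabla f^0(B_1)\mid\mathcal F_t]$. So (P2) gives $\|V\|_2\lesssim k^{1/4}$. Since $\E[B_t\mid B_1]=tB_1$,
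\[
\E\ip{b+B_1}{\bar u^0}=-\int_0^{t_*}\E\ip{b+tB_1}{\nabla f^0(B_1)}\,dt .
\]
Extending the integral to $[0,1]$ changes it by $\lesssim1$. By (P3), its absolute value is thus $\lesssim k^{1/2}$. The Cameron--Martin gradient of $\ip{b+B_1}{\bar u^0}$ has norm at most $|\bar u^0|+7\eta|b+B_1|$, so the standard deviation is also $\lesssim k^{1/2}$. The other two terms of $V$ contribute $\lesssim k^{1/2}$ and $\lesssim k^{1/4}$ to $\|\ip{b+B_1}{V}\|_2$. Therefore, with probability at least $0.9$,
\[
|V|\lesssim k^{1/4},\qquad|\ip{b+B_1}{V}|\lesssim k^{1/2},\qquad\big||b+B_1|-\E|b+B_1|\big|\lesssim1 .
\]

On this event, the points $z_r=B_1+rV$, $0\le r\le1$, satisfy
\[
|\ip{b+z_r}{V}|\lesssim k^{1/2},\qquad \big||b+z_r|-|b+B_1|\big|\lesssim1 .
\]
They lie in the shell of (P4), because $k^{1/4}\ge\ell^A$. So $|\nabla^2f^0(z_r)V|\lesssim\eta$ whenever $z_r\notin\mathcal B$.

For $r\ge1/k$, the term $r\omega W_1$ ensures that $z_r$ has a density bounded by $k^{2k}$. Hence $\Pr(z_r\in\mathcal B)\le1/k$. With probability at least $0.9$, the set $\{r:z_r\in\mathcal B\}$ thus has length at most $20/k$. On that set we use (P1). Integrating $\nabla^2f^0(z_r)V$ over $r$ proves \eqref{eq:key}.

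\emph{Step 3: the smooth control is nearly optimal.}
Let $\Phi_t=-\log S_{1-t}e^{-f^0}$. Then $\partial_t\Phi+\frac12\Delta\Phi=\frac12|\nabla\Phi|^2$, and $\|\nabla^2\Phi_t\|\le8\eta$ by (F4). For an adapted square-integrable control $v$, let $Y^v_t=\widetilde B_t+\int_0^tv_s\,ds$. It\^o's formula gives
\begin{equation}\label{eq:hjb}
f^0(Y^v_1)+\frac12\int_0^1|v_t|^2dt=\Phi_0(0)+\int_0^1\ip{\nabla\Phi_t(Y_t^v)}{d\widetilde B_t}+\frac12\int_0^1|v_t+\nabla\Phi_t(Y^v_t)|^2dt .
\end{equation}
Let $\mathcal C(v)$ be the expectation of the left side. Its minimum is $\Phi_0(0)$, attained by the feedback control $v_t=-\nabla\Phi_t(Y_t^v)$. Define
\[
\mathcal N^2=\int_0^1|u^0_t+\nabla\Phi_t(Y^0_t)|^2dt,\qquad \iota_t=u_t^0+\E[\nabla f^0(Y_1^0)\mid\mathcal F_t].
\]
By (P1), every $v$ satisfies
\[
\mathcal C(v)-\mathcal C(u^0)\ge\E\int_0^1\Big\{\ip{\iota_t}{v_t-u_t^0}+\frac{1-7\eta}2|v_t-u_t^0|^2\Big\}dt\ge-\E\int_0^1|\iota_t|^2dt .
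\]
Take the optimal $v$. By \eqref{eq:hjb}, Jensen's inequality, \eqref{eq:key} and (P2),
\[
\frac12\E\mathcal N^2\le\E\int_0^1|\iota_t|^2dt\le2\|\nabla f^0(Y^0_1)-\nabla f^0(B_1)\|_2^2+\frac2k\|\nabla f^0(B_1)\|_2^2\lesssim\eta^2 .
\]
Moreover, $\mathcal N$ is $23\eta$-Lipschitz for the Cameron--Martin norm. It is therefore sub-Gaussian at scale $C\eta$, about a mean that is $\lesssim\eta$.

\emph{Step 4: the rough part.}
By \eqref{eq:uphi}, $|Y_t-Y_t^0|\le2\delta$. Hence $u_t+\nabla\Phi_t(Y_t)=u_t^\phi+\varepsilon_t$, where
\[
\Big(\int_0^1|\varepsilon_t|^2dt\Big)^{1/2}\le\mathcal N+16\eta\delta .
\]
Apply \eqref{eq:hjb} with $v=u$, and \eqref{eq:ito} with $\phi$ in place of $f$. This gives
\[
\log w_0=-\int_0^1\ip{u_t^\phi+\varepsilon_t}{d\widetilde B_t}-\frac12\int_0^1|u_t^\phi+\varepsilon_t|^2dt\le2\delta+\mathcal M,
\]
where
\[
\mathcal M=-\omega\int_0^1\ip{u^\phi_t}{dW_t}-\int_0^1\ip{\varepsilon_t}{d\widetilde B_t}.
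\]
The quadratic variation satisfies $[\mathcal M]^{1/2}\le\mathcal N+16\eta\delta+\omega\delta(\log k)^{1/2}$, and the last two terms are $\lesssim\eta$. Let $p=\ell+1$. For $A$ large, Step 3 gives $\E\exp(2p^2[\mathcal M])\le4$. By Cauchy--Schwarz and the exponential supermartingale inequality,
\[
\E e^{p\mathcal M}\le\big(\E e^{2p\mathcal M-2p^2[\mathcal M]}\big)^{1/2}\big(\E e^{2p^2[\mathcal M]}\big)^{1/2}\le2 .
\]
So $\E w_0^p\le2e^{2\delta p}$. The second claim follows from \eqref{eq:w0} and Jensen's inequality.
\end{proof}

\subsection{Proof of Lemma \ref{lem:select}}
\begin{proof}
Subtracting a constant from $\Psi$ and $\widehat\Psi$, assume $\E e^\Psi=1$. We may also assume that the claimed bound is less than one. The third hypothesis gives
\[
\Pr(|\widehat\Psi-\Psi|>1/4)\le e^{-\ell},\qquad
\E\big[|\widehat\Psi-\Psi|\mathbf 1\{|\widehat\Psi-\Psi|>1/4\}\big]\le e^{-\ell}.
\]
Call a candidate good if $|\widehat\Psi_0-\Psi|\le1/4$ and
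\[
\big|\E[\widehat\Psi\mid\Theta]-\Psi\big|+\E\big[|\widehat\Psi-\Psi|\mathbf 1\{|\widehat\Psi-\Psi|>1/4\}\mid\Theta\big]\le e^{-\ell/2}.
\]
This fails with probability at most $3e^{-\ell/2}$. For a good candidate, condition on $(\Theta,\widehat\Psi_0)$. The clipped factors are then independent, with a common mean within $e^{-\ell/2}$ of $\Psi-\widehat\Psi_0$. Hence
\[
\hat w\le3e^\Psi,\qquad\E[\hat w\mid\Theta,\widehat\Psi_0]=e^\Psi\{1+O(e^{-\ell/2})\}.
\]

For the analysis, define $\tilde w=0$ if $e^\Psi>eK$. Otherwise let $\tilde w=\hat w$ for good candidates and $\tilde w=e^\Psi$ for the others. By the first hypothesis, $\Pr(\tilde w\ne\hat w)\le5e^{-\ell/2}$ and $\E[e^\Psi\mathbf 1\{e^\Psi>eK\}]\le2Ke^{-\ell}$. Tilting the law of $\Theta$ by $\tilde w$ or by $e^\Psi$ thus gives laws within distance $CKe^{-\ell/2}$.

Finally, $\tilde w\le9K$ and $\E\tilde w\ge1/2$. From any state, the independence sampler on $(\Theta,\tilde w)$ accepts a proposed weight $\tilde w'$ with probability at least $\tilde w'/(9K)$, if moves from weight zero are always accepted. Its kernel therefore dominates $1/(18K)$ times its invariant law. After $\lceil18K\ell\rceil$ steps it is within $e^{-\ell}$ of that law. A union bound over the candidates completes the proof.
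\end{proof}

\subsection{Proof of Lemma \ref{lem:measure}}
\begin{proof}
Each evaluation point has the form $B_t+\rho Z$, with $Z\sim\gamma$ independent of $B$, and so has law $\gamma$. Apply (F1) conditionally on $B$, and then (P2):
\begin{equation}\label{eq:fluct}
\|\hat f(B_t+\rho Z)-S_{\rho^2}f^0(B_t)\|_{8\ell}\lesssim\delta+\rho\eta k^{1/4}\lesssim\eta k^{1/4}.
\end{equation}
Since $\sum_jc_j=0$ and $\sum_j|c_j|\lesssim1$, the first bound follows.

For the second, fix $B$ and expand $f(B_t+\rho\,\cdot)=\sum_{i\ge0}\varphi_i$ into Hermite components in $L^2(\gamma)$. Gaussian integration by parts gives $\varphi_1(\xi)=-\rho\ip{\xi}{u_t}$. By Mehler's formula,
\[
\E[M_t(\xi)\mid B,\xi]=-\frac1\rho\sum_{i\ge0}\Big(\sum_jc_j\tau_j^i\Big)\varphi_i(\xi).
\]
The inner sum equals $\mathbf 1\{i=1\}$ for $i\le4\ell$. For larger $i$ its absolute value is $\lesssim2^{-4\ell}$, because $|\tau_j|\le1/2$. Orthogonality of the $\varphi_i$ and \eqref{eq:fluct} give the claim.
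\end{proof}

\subsection{Proof of Proposition \ref{prop:step}}
\begin{proof}
By Proposition~\ref{prop:pilot}, we may assume (P1)--(P4). Since $1/\nu(t)=\rho^2\log k$, Lemma~\ref{lem:measure} gives, for $\xi\sim\gamma$,
\begin{equation}\label{eq:LQ}
\begin{aligned}
\|\Lambda(\xi)\|_{8\ell}&\lesssim\eta k^{1/4},&\quad\big\|\E[\Lambda(\xi)\mid B,\xi]-\ip\xi{\bar u}\big\|_2&\lesssim16^{-\ell}k^{1/4},\\
\|Q(\xi)\|_{4\ell}&\lesssim\eta^2k^{1/2},&\Big\|\E[Q(\xi)\mid B,\xi]-\int_0^1\ip{\xi}{u_t}^2dt\Big\|_1&\lesssim16^{-\ell}k^{1/2}.
\end{aligned}
\end{equation}

\emph{The candidates.}
Each $\chi_io_i$ has law $\gamma$ and is independent of $B$. Condition on the variables drawn in step 2(a), and let $\theta_i=\ip{o_i}{\bar u}/\omega$ and $\hat\theta_i=\Lambda(\chi_io_i)/(\omega\chi_i)$. By \eqref{eq:LQ} and Markov's inequality, the following hold for all $i$, except with negligible probability:
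\begin{itemize}
\item $\chi_i\ge k^{1/2}/2$;
\item the conditional $L^{8\ell}$ norm of $\hat\theta_i$ is $\lesssim\eta$;
\item the conditional mean of $\hat\theta_i$ is within $e^{-\ell}$ of $\theta_i$.
\end{itemize}
In particular $|\theta_i|\lesssim\eta$. Lemma~\ref{lem:select} then applies with $K=1$ and $\Psi(N)=\theta_iN$, for which the tilted law is $N(\theta_i,1)$. The $k$ selections are conditionally independent. So $(B,D)$ has the law \eqref{eq:proposal} up to a negligible error. At negligible cost, we may replace all candidates by exact ones.

\emph{The weights.}
For exact candidates, (P2) and \eqref{eq:uphi} give $\|D\|_{8\ell}\lesssim k^{1/4}$. For fixed vectors $v,v'$ we have $\E\ip\xi v\ip\xi{v'}=\ip v{v'}$. Comparing \eqref{eq:Rhat} with \eqref{eq:R}, and using \eqref{eq:LQ} and Cauchy--Schwarz,
\[
\big\|\E[\widehat R\mid B,D]-R\big\|_1\lesssim16^{-\ell}k^{1/2}.
\]
For $C_0$ large, this is at most $e^{-2\ell}$.

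After subtracting $\alpha S_{1/k}f^0(B_{t_*})$, the variable \eqref{eq:Rhat} has $L^{4\ell}$ norm $\lesssim\eta k^{1/2}$, by \eqref{eq:fluct} and \eqref{eq:LQ}. Let $R'=\E[\widehat R\mid B,D]$. The conditional Marcinkiewicz--Zygmund inequality gives $\|\widehat R-R'\|_{\ell+1}\lesssim\eta$.

The event $|R'-R|>e^{-\ell}$ has probability at most $e^{-\ell}$. On this event we may replace $\widehat R$ by $R$ in the analysis, again at negligible cost. The last two hypotheses of Lemma~\ref{lem:select} then hold with $\Psi=R-\hat f(Y)$. The first holds with $K=e^{4\delta}$, by Proposition~\ref{prop:weight}. Hence the selected $Y$ has law $\pi_*$ up to a negligible error, and \eqref{eq:tilt} concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
By Proposition~\ref{prop:outer}, $\kl(\mu P^T\mid\pi)\le e^{-\ell}\beta d$. By Pinsker's inequality, $\mu P^T$ is within $\epsilon/2$ of $\pi$.

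Smoothness gives $U_0(x-v)\le U_0(x)-\ip{v}{\nabla U_0(x)}+|v|^2/2$. Hence $\int e^{\ip v{\nabla U_0}}d\pi_0\le e^{|v|^2/2}$. Averaging over $v\sim N_d(0,\I_d/2)$ yields $\int e^{|\nabla U_0|^2/4}d\pi_0\le2^{d/2}$. By invariance, $\mu P^t\le e^{\beta d+2\delta}\pi_0$ for every $t$. Therefore
\[
\mu P^t\big(|\nabla U_0|^2>8\ell d\big)\le e^{\beta d+2\delta+d/2-2\ell d}\le e^{-\ell}.
\]
By Proposition~\ref{prop:step}, the implemented and ideal chains can be coupled to agree for $T$ steps, except with probability $T$ times a negligible quantity. For $C_0$ large, this is at most $\epsilon/2$.

Each iteration has four batches and $\lesssim e^{4\delta}k$ calls. Since $k\ge m/(2\ell^2)$, it takes $\lesssim e^{4\delta}k/m$ rounds. The total is
\[
\lesssim e^{6\delta}\frac{\kappa d}{mh}=e^{6\delta}\frac{\kappa d}{m\eta}\max\big(1,k^{3/4}d^{-1/2}\big).
\]
Finally, $k\le m\eta^{-4}$, and the padding in Section~\ref{sec:4:1} increases $d$ by at most a fixed power of $\ell$. This gives the stated bound.
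\end{proof}

\section{Technical results}\label{app:b}

\subsection{Standard inequalities}

\begin{enumerate}
\item[(F1)] For a standard Gaussian vector $Z$, a locally Lipschitz $\varphi$ and $p\ge2$,
\[
\|\varphi(Z)-\E\varphi(Z)\|_p\le Cp^{1/2}\|\nabla\varphi(Z)\|_p
\]
\citep{P86}. In particular, a $c$-Lipschitz function is sub-Gaussian at scale $Cc$ about both its mean and its median. The same holds on Wiener space, with the Cameron--Martin norm.

\item[(F2)] If $\varpi$ satisfies the log-Sobolev inequality with constant $c$, then for every $\nu$,
\[
\kl\{\nu*N(0,t\I)\mid\varpi*N(0,t\I)\}\le(1+ct)^{-1}\kl(\nu\mid\varpi).
\]
This is the forward step in \citet{CCSW22}. It applies in particular to $c$-strongly log-concave laws.

\item[(F3)] Let the potential of $\varpi$ on $\R^d$ have Hessian between $c_1\I_d$ and $c_2\I_d$, with $c_1>0$. Let $\Pi$ be the projection orthogonal to a uniformly random $k$-dimensional subspace. Then for every $\nu$,
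\[
\E\,\kl(\Pi_\#\nu\mid\Pi_\#\varpi)\le\{1-c_1k/(c_2d)\}\kl(\nu\mid\varpi).
\]
See \citet[Section 8]{ALZ24}.

\item[(F4)] If $\|\nabla^2\psi\|\le c<1$ and $0\le t\le1$, then $\|\nabla^2\log S_te^{-\psi}\|\le c/(1-c)$. Indeed, for $t>0$ this Hessian equals $t^{-2}\Sigma-t^{-1}\I$, where $\Sigma$ is the covariance of a law whose potential has Hessian between $(t^{-1}-c)\I$ and $(t^{-1}+c)\I$. The Brascamp--Lieb and Cram\'er--Rao inequalities place $\Sigma$ between the inverses of these two matrices.
\end{enumerate}

\subsection{Smooth potentials on random slices}

The next lemma is in the spirit of Dvoretzky's theorem. It says that on a random slice a smooth potential is close to a linear function plus a radial one, including at the level of tangential second derivatives. It holds at every base point and uses no modulus of continuity for the Hessian.

\begin{lemma}\label{lem:slice}
Fix $x\in\R^d$. Let $g=h^{1/2}G^\top\nabla U_0(x)$ and $H(s)=F_0(s)-F_0(0)-\ip gs$. There is a deterministic function $a_*:(0,\infty)\to[-h,h]$, satisfying $|a_*(r)-a_*(r')|\le2h|r-r'|/r'$, such that the following hold except with negligible probability over $G$.
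\begin{enumerate}
\item[(i)] $\|\nabla^2H\|\le4h$, and $|H(k^{1/2}e_i)-H(-k^{1/2}e_i)|\lesssim\vartheta k^{1/2}$ for all $i$.
\item[(ii)] There is a set $\mathcal B_0$ of Lebesgue measure at most $e^{-k\ell^2/2}$ such that, for $s\notin\mathcal B_0$ with $0<|s|\le d$ and for all $v\perp s$,
\[
|\nabla H(s)-a_*(|s|)s|\lesssim\vartheta|s|,\qquad|\nabla^2H(s)v-a_*(|s|)v|\lesssim\vartheta|v| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $Z\sim N_d(0,\I_d)$. For $r>0$, put $t=r(h/d)^{1/2}$ and
\[
\psi_r(z)=t^{-2}\{U_0(x+tz)-U_0(x)-t\ip{\nabla U_0(x)}{z}\},\qquad p_r(z)=\ip z{\nabla\psi_r(z)}.
\]
Then $\|\nabla^2\psi_r\|\le1$, $|\nabla\psi_r(z)|\le|z|$ and $|\nabla p_r(z)|\le2|z|$. Define $a_*(r)=(h/d)\E p_r(Z)$, so that $|a_*|\le h$. The function
\[
r\,a_*(r)=(h/d)^{1/2}\,\E\ip Z{\nabla U_0(x+tZ)-\nabla U_0(x)}
\]
is $h$-Lipschitz in $r$. This gives the stated regularity of $a_*$.

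For (i), $\|G\|\le2$ except with negligible probability. Moreover, $H(k^{1/2}e_i)-H(-k^{1/2}e_i)$ has the law of $(hk/d)\{\psi_r(Z)-\psi_r(-Z)\}$ with $r=k^{1/2}$. This variable is centered. By (F1), its $L^\ell$ norm is $\lesssim hkd^{-1/2}\le\vartheta k^{1/2}$. Markov's inequality and a union bound prove (i).

For (ii), let $\theta=\ell(k/d)^{1/2}\le1$, so that $h\theta\lesssim\vartheta$ and $d\theta^2=k\ell^2$. First fix $s$. By rotational invariance we may take $s=re_1$. Write $G=(d^{-1/2}Z,\,G')$ and $\mathsf H=\nabla^2\psi_r(Z)$. Then
\begin{equation}\label{eq:HG}
\nabla H(s)=hrd^{-1/2}\,G^\top\nabla\psi_r(Z),\qquad\nabla^2H(s)=h\,G^\top\mathsf HG .
\end{equation}
Each estimate below fails with probability at most $Ce^{-d\theta^2}$.

We have $|Z|^2\le16d$. By (F1) with $p=d\theta^2$, we also have $|p_r(Z)-\E p_r(Z)|\le Cd\theta$.

Next we compare $\operatorname{tr}\mathsf H$ with $p_r(Z)$. For $|c|\le1/2$, the map $z\mapsto z+c\nabla\psi_r(z)$ is a diffeomorphism of $\R^d$. Changing variables gives
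\[
1=\E\Big[\det(\I_d+c\mathsf H)\exp\big\{-c\,p_r(Z)-c^2|\nabla\psi_r(Z)|^2/2\big\}\Big].
\]
Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, it follows that
\[
\E\big[e^{c\{\operatorname{tr}\mathsf H-p_r(Z)\}}\mathbf 1\{|Z|^2\le16d\}\big]\le e^{9c^2d}.
\]
Taking $c=\pm\theta/2$ yields $|\operatorname{tr}\mathsf H-p_r(Z)|\le8d\theta$. So both $(h/d)p_r(Z)$ and $(h/d)\operatorname{tr}\mathsf H$ are within $Ch\theta$ of $a_*(r)$.

Now condition on $Z$. The matrix $G'$ still has independent $N(0,1/d)$ entries. Gaussian concentration gives
\[
|G'^\top\nabla\psi_r(Z)|+|G'^\top\mathsf HZ|\le Cd^{1/2}\theta .
\]
The Hanson--Wright inequality, with a $1/4$-net of at most $9^k$ points \citep{V18}, gives
\[
\big\|G'^\top\mathsf HG'-d^{-1}(\operatorname{tr}\mathsf H)\I_{k-1}\big\|\le C\theta .
\]
Inserting these estimates in \eqref{eq:HG} shows that both inequalities in (ii) hold at the fixed $s$, except with probability $Ce^{-k\ell^2}$.

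Let $\mathcal B_0$ be the set of $s$ with $0<|s|\le d$ at which either inequality fails. By Fubini's theorem, its expected measure is at most $C(2d)^ke^{-k\ell^2}\le Ce^{k\ell-k\ell^2}$. Markov's inequality completes the proof.
\end{proof}

\end{document}
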